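# Model selection for the optimal policy in linear contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection guarantees for linear contextual bandits scale with the dimension of the smallest class containing the true regression function. We ask whether they can instead scale with the dimension $d_\pi$ of the smallest class containing an optimal *policy*. In the setting of Foster, Krishnamurthy and Luo, with ambient dimension $d$, we give an algorithm with regret $\min\{d_\pi\sqrt T,\ T^{2/3}d^{1/3}\}$, up to an arbitrarily small power of $T$. The previous bound, $d_\pi\sqrt T$, is vacuous once $d_\pi\ge\sqrt T$. With two classes, other tunings give $T^{0.586}d_\pi^{0.415}$ in general, and the oracle rate $\sqrt{Td_\pi}$ when $d_1^2d_2\ge T$. Conversely, no guarantee $T^\alpha d_\pi^{1-\alpha}$ with $\alpha<1$ is possible for three classes if $d$ may exceed $T$ polynomially. The main tool is a test of whether a given policy is $\varepsilon$-optimal that costs about $\sqrt d/\varepsilon^{3/2}$ in regret.

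## 1 Introduction

Good decisions are often simpler than good predictions. The benefit of a treatment may depend on thousands of covariates and still be positive for every patient. The regression function is then high-dimensional, while the optimal policy is constant.

Foster, Krishnamurthy and Luo (2019), henceforth FKL, study nested linear classes of dimensions $d_1<\dots<d_M=d$. Their algorithm ModCB has regret $\tilde O(T^{2/3}d_{m^\star}^{1/3})$, which they describe as adapting to the complexity of the optimal policy. Formally, however, $m^\star$ indexes the first class that contains the *regression function*. ModCB leaves a class when a larger one has smaller square loss, even if no decision would improve. This suggests a question: *under the same assumptions, can a learner adapt to the dimension $d_\pi$ of the optimal policy itself?*

Methods that ignore the linear structure give regret $R+Td_\pi/R$ for a chosen parameter $R\ge\sqrt T$. A learner that wants $\sqrt T$ regret when a constant policy is optimal is then left with no guarantee when $d_\pi\ge\sqrt T$.

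We improve this tradeoff by a polynomial factor. Our algorithm keeps the bound $R+Td_\pi/R$ and also guarantees regret
$$R+\sqrt{Td}+T(d/R^2)^{1/3}.$$
At $R=\sqrt T$ this is $T^{2/3}d^{1/3}$. We also prove that some dependence on $d$ is unavoidable, so $d_{m^\star}$ cannot simply be replaced by $d_\pi$ in the theorem of FKL.

The technical obstacle is locating cheap exploration. A learner should explore where a second action is nearly as good as the current one, but it cannot afford to estimate the gaps that identify those contexts. We show that, for subgaussian features, the posterior distribution of an unlearned gap cannot end abruptly at zero. If the current policy is nearly optimal, then its near-ties are either rare or can be located.

## 2 Preliminaries

In each of $T$ rounds, a context and a loss vector $(x_t,\ell_t)$ are drawn i.i.d. from an unknown distribution. The learner sees $x_t$, chooses $a_t\in[K]$, and observes $\ell_t(a_t)$. Let $f^\star(x,a)=\mathbb E[\ell(a)\mid x]$. For a possibly randomized policy $\pi$, define
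$$\Delta(\pi)=\mathbb E\big[f^\star(x,\pi(x))-\min_af^\star(x,a)\big],\qquad 
\mathrm{Reg}=\mathbb E\sum_{t\le T}\big[f^\star(x_t,a_t)-\min_af^\star(x_t,a)\big].$$

**Model selection for policies.** We are given nested feature maps $\phi^m(x,a)\in\mathbb R^{d_m}$. The class $\Pi_m$ consists of the policies $x\mapsto\arg\min_a\langle\beta,\phi^m(x,a)\rangle$, with ties broken by index. Put
$$\Delta_m=\inf_{\pi\in\Pi_m}\Delta(\pi),\qquad \mathrm{Reg}(\Pi_m)=\mathrm{Reg}-T\Delta_m .$$
Let $d_\pi$ be the smallest $d_m$ such that $\Pi_m$ contains an optimal policy.

**Related work.** The tests of FKL, Chatterji et al. (2020), and Muthukumar and Krishnamurthy (2022) detect misspecification of the regression function. They do not give the small-class rate when only the policy is simple.

Exponential weights with a prior, and corralling (Agarwal et al., 2017; Pacchiano et al., 2020), give the tradeoff $R+Td_m/R$. Marinov and Zimmert (2021) show that it is optimal for general policy classes against adaptive adversaries, and for proper algorithms in stochastic problems. They also rule out every exponent $\alpha<1$ for general classes. Their instances do not use low-dimensional linear policies. To our knowledge, this tradeoff was also the best available for our question.

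Closest to our test is work on estimating the optimal value. Kong, Valiant and Brunskill (2020) obtain the sample complexity $\sqrt d/\varepsilon^2$ for Gaussian contexts. Lee et al. (2023) obtain $\sqrt d\,2^{O(1/\varepsilon)}$ for more general contexts with known moments, and $\sqrt d/\varepsilon^2$ for a surrogate upper bound. Even the Gaussian rate, if paid for with uniform exploration, would give only $T^{3/4}d^{1/4}$ at $R=\sqrt T$.

We borrow several ideas:

- The overlap calculation in Lemma 3 follows Kong and Valiant (2018) and Lee et al. (2023). Extracting a linear term by interpolation echoes Pisier's $K$-convexity bound (Pisier, 1989).
- Exploration uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).
- Stabilizing a posterior by extra observations is familiar from pinning and stochastic localization (Montanari, 2008; Eldan, 2013). We pass to the worst case by minimax duality, as in Bubeck et al. (2015).
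- The lower bound hides a moment-matched distribution in random directions, as in Diakonikolas et al. (2017).

**Assumptions and notation.** Our assumptions are those of FKL. With $\phi=\phi^M$:

1. $f^\star=\langle\beta^\star,\phi\rangle$ with $\|\beta^\star\|_2\le1$.
2. Each $\phi(x,a)$ is $\tau$-subgaussian, meaning $\|\langle\theta,\phi(x,a)\rangle\|_{L^j}\le\tau\sqrt j$ for unit $\theta$ and $j\ge1$. The noise is conditionally $\tau$-subgaussian.
3. $\frac1K\sum_a\mathbb E[\phi(x,a)\phi(x,a)^\top]\succeq\gamma^2I$.

We treat $K,\tau,\gamma$ and a slack exponent $\delta\in(0,1]$ as constants, and take $T$ large in terms of them. Write $B=T^\delta$ and $L=\log T$. The symbols $\tilde O$ and $\lesssim$ hide constants and powers of $L$. A probability is *negligible* if it is $T^{-\omega(1)}$.

## 3 Model selection for the optimal policy

Our algorithm learns a policy without using realizability, and then uses realizability to check it. The learning step is Exp4-IX (Neu, 2015) with a prior favoring small classes, described in Appendix A.2.

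> **Algorithm 1** (budget $R\in[\sqrt T,T]$)
>
> Follow an arbitrary policy $\bar\pi$ for $\lceil R\rceil$ rounds. Then, for $n=\lceil R\rceil,2\lceil R\rceil,4\lceil R\rceil,\dots$, until round $T$:
>
> 1. Run Exp4-IX for $n$ rounds, with learning rate $R/n$, on $\bar\pi$ and the classes $\Pi_m$. Replace $\bar\pi$ by the uniform mixture of the policies played.
> 2. Set $\varepsilon_n=B\max\{\sqrt{d/n},\ R/n,\ (d/R^2)^{1/3}\}$. If $\varepsilon_n\le1$, run Audit$(\bar\pi,\varepsilon_n,R,n)$.
> 3. If Audit rejects, leave the loop. If at least $n$ rounds remain, spend them on Exp4-IX tuned for $\Pi_M$. Otherwise follow $\bar\pi$.

### 3.1 Key idea: Auditing a policy at sublinear cost

Fix a policy $\pi$ and draw $a$ uniformly from $[K]$. Let $P$ be the law of
$$z=\phi(x,a)-\phi(x,\pi(x)),$$
which is $(K+1)\tau$-subgaussian. Write $g_\beta(z)=\langle\beta,z\rangle$ and $g^\star=g_{\beta^\star}$. Then
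$$\mathbb E_P[g^\star_-]\le\Delta(\pi)\le K\,\mathbb E_P[g^\star_-].\tag{1}$$
Checking $\pi$ therefore means testing whether a linear function is almost nonnegative.

Audit keeps a set $S$ on which $|g^\star|$ is mostly $\tilde O(h)$, and repeatedly halves $h$. A *trial* explores everywhere at rate $R/n$ and inside $S$ at rate $R/(nh)$. It then rejects or returns a subset of $S$. Trials are specified in Appendix B.1.

> **Algorithm 2** Audit$(\pi,\varepsilon,R,n)$
>
> Set $S=\mathbb R^d$. For $h=L,L/2,L/4,\dots$, while $h\ge\varepsilon$:
>
> 1. Run $\lceil L^2\rceil$ independent trials at $(S,h)$. If at least half reject, **reject**.
> 2. Replace $S$ by the set of points lying in more than half of the returned sets.
>
> If the loop finishes, **accept**.

The *cost* of an audit is $\mathbb E\sum_t|f^\star(x_t,a_t)-f^\star(x_t,\pi(x_t))|$, summed over its rounds.

**Theorem 1.** *Suppose $\varepsilon\le1$, $n\le T$, and*
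$$R\ge B\sqrt d/\varepsilon^{3/2},\qquad n\ge B\max\{d/\varepsilon^2,\ R/\varepsilon\}.\tag{2}$$
*Then Audit lasts $\tilde O(n)$ rounds and costs at most $BR$. Except with negligible probability, it accepts if $\Delta(\pi)\le\varepsilon$ and rejects if $\Delta(\pi)\ge B\varepsilon$.*

For comparison, running a minimax algorithm until its policy is $\varepsilon$-optimal incurs regret $d/\varepsilon$.

### 3.2 Main result

**Theorem 2.** *For every $R\in[\sqrt T,T]$, Algorithm 1 satisfies both*
$$\mathrm{Reg}(\Pi_m)\lesssim T^{\delta}R+\frac{Td_m}{R}\quad\text{for all }m,\tag{3}$$
$$\mathrm{Reg}\lesssim T^{2\delta}\Big(R+\sqrt{Td}+T\,(d/R^2)^{1/3}\Big).\tag{4}$$

**Corollary 1.** *Up to a factor $O(T^{3\delta})$, each of the following bounds on $\mathrm{Reg}$ is achievable without knowing $d_\pi$.*

- **(a)** *$\min\{d_\pi\sqrt T,\ T^{2/3}d^{1/3}\}$, for any number of classes.*
- **(b)** *$\sqrt{Td_\pi}$, for two classes with $d_1^2d_2\ge T$.*
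- **(c)** *$T^\alpha d_\pi^{1-\alpha}$ with $\alpha=2-\sqrt2\approx0.586$, for any two classes.*
- **(d)** *$T^\alpha d_\pi^{1-\alpha}$, for any number of classes, if $\alpha\in[2/3,1)$ and $d\le T^{1-2(1-\alpha)^2/\alpha}$.*

By (d), the rate of ModCB holds with $d_\pi$ in place of $d_{m^\star}$ whenever $d\le T^{2/3}$. For (c), the tradeoff (3) alone gives no exponent $\alpha<1$ that is valid for all $d_2$. The first class may also contain an arbitrary baseline policy, since the proof of (3) uses only the complexity of each class.

**The ambient dimension matters.** If $d\le T^\kappa$ with $\kappa<1$, some exponent $\alpha<1$ is achievable, already by (3). This threshold is sharp.

**Theorem 3.** *For every $\kappa>1$ and $\alpha\in[1/2,1)$ there is $c>0$ such that the following holds for large $T$. There are three nested feature maps with $K=2$ and $d\le T^\kappa$ for which every algorithm has*
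$$\mathrm{Reg}\ge T^{\alpha+c}d_\pi^{1-\alpha}$$
*on some instance satisfying Assumptions 1–3 with absolute constants $\tau,\gamma$.*

The guarantee of FKL depends on $d$ only logarithmically. Adapting to the policy is thus strictly harder than adapting to the regression function.

### 3.3 Proof sketch

At scale $h$, the information matrix of a trial is roughly
$$H=RI+(R/h)\,\mathbb E[zz^\top1_S].$$
Outside a set of mass $\varepsilon/h$, points of $S$ satisfy $\|H^{-1}z\|_2^2\lesssim dh^2/(R^2\varepsilon)$, which is much smaller than $h^4$ by (2). Individual gaps may remain unknown, since $z^\top H^{-1}z$ can far exceed $h^2$. But subgaussianity gives $|z^\top H^{-1}z'|\ll h^2$ for independent $z,z'$.

Now put a prior on $\beta$. Tilting the posterior by $e^{\lambda g_\beta(z)}$ can be imitated by perturbing the law of the labels. Perturbations for different $z$ are nearly orthogonal. This forces the expected posterior cumulant generating function of $g_\beta(z)$ to be close to a polynomial of bounded degree, for almost all $z$ (Lemma 3).

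After polylogarithmically many batches, another batch barely changes this function, so the function itself is close to a polynomial. The Gärtner–Ellis theorem then gives a dichotomy (Lemma 4). Either $g_\beta(z)$ is known to within $\tilde O(h)$, or it is nearly as likely to be below $-h$ as below $h$.

For a near-optimal policy, gaps below $-h$ are rare. Hence almost all near-ties are of the first kind and can be located. Minimax duality removes the prior.

## 4 Discussion

Under the assumptions of FKL, a simple optimal policy can be exploited even when the losses are complex. Three questions remain open.

1. Is the cost $\sqrt d/\varepsilon^{3/2}$ optimal? We have no matching lower bound. A cost of $\sqrt d/\varepsilon$ would give the oracle rate for any two classes.
2. Can the audit run in polynomial time? Ours solves an exponentially large game.
3. Can $T^\delta$ be replaced by logarithms? Lemma 4 uses compactness, so our constants are not explicit.

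## A Preliminaries for the main results

### A.1 Standard facts

**(F1) Matrix Chernoff** (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $b$ and means summing to $I$, their sum dominates $I/2$ with probability at least $1-de^{-1/(8b)}$.

**(F2) VC bounds.** Take a set family of VC dimension $O(d)$ and $n\le T$ samples. Except with negligible probability, all empirical probabilities are within $O(L\sqrt{d/n})$ of the true ones, and every set missing the sample has probability $\tilde O(d/n)$.

**(F3) Gärtner–Ellis** (Dembo and Zeitouni, Theorem 2.3.6). Suppose $L_i\to\infty$ and $L_i^{-1}\log\mathbb Ee^{sL_iY_i}\to\varphi(s)$ for all real $s$, with $\varphi$ finite and differentiable. Then $Y_i$ satisfies the large deviation principle with speed $L_i$ and rate function the Legendre transform $\varphi^*$.

**(F4) Markov's polynomial inequality.** A polynomial of degree $J$ bounded by $b$ on $[-\lambda,\lambda]$ has derivative bounded by $bJ^2/\lambda$ there.

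**(F5) Central differences.** Let $k=\lceil L\rceil$ and $\mathcal V=\{\pm j/(2k):1\le j\le k\}$. Set $\omega(0)=0$ and
$$\omega\big(\pm\tfrac j{2k}\big)=\pm2k\,\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!}.$$
Then $|\omega|\le2k$, and $\sum_{s\in\mathcal V}\omega(s)f(s)=f'(0)$ for polynomials of degree at most $2k$. For a power series whose nonconstant coefficients are bounded by $2$, the error is at most $8k^24^{-k}\le1/T$.

### A.2 The base learner

Epoch $n$ starts after at least $n$ rounds. For each $m$ with $d_m\le T$, let $\hat\Pi_m\subseteq\Pi_m$ contain one representative of each behavior on the first $n$ contexts, as in FKL, Appendix B.3. Counting sign patterns of linear forms gives $\log|\hat\Pi_m|\lesssim d_m$.

The prior $p_0$ spreads mass $1/(4m^2)$ uniformly on $\hat\Pi_m$ and puts the rest, at least $1/2$, on $\bar\pi$. Losses are clipped to $[-L,L]$ and rescaled to $[0,1]$. Clipping occurs with negligible probability.

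Exp4-IX runs exponential weights with rate $\eta=R/n$ on the estimates
$$\tilde\ell_t(a)=\frac{\ell_t(a)1\{a_t=a\}}{p_t(a)+\eta/2},$$
where $p_t$ is its action distribution. Let $\pi_t$ be its randomized policy in the $t$-th round of the epoch.

**Lemma 1.** *Except with negligible probability, for all $n'\le n$ and all $m$,*
$$\sum_{t\le n'}\Delta(\pi_t)\le\min\big\{n'\Delta(\bar\pi)+\tilde O(R),\ \ n'\Delta_m+\tilde O(R+nd_m/R)\big\}.$$

**Proof.** We have $\langle p_t,\tilde\ell_t\rangle=\ell_t(a_t)-\frac\eta2\sum_a\tilde\ell_t(a)$ and $p_t(a)\tilde\ell_t(a)^2\le\tilde\ell_t(a)$. So the exponential weights bound gives, for each expert $\pi$,
$$\sum_t\ell_t(a_t)\le\sum_t\tilde\ell_t(\pi(x_t))+\frac{\log(1/p_0(\pi))}\eta+\eta\sum_{t,a}\tilde\ell_t(a).$$
Lemma 1 of Neu (2015) states that, for predictable $\alpha_{t,a}\in[0,1]$, we have $\sum_{t,a}\alpha_{t,a}(\tilde\ell_t(a)-\ell_t(a))\le L^2/\eta$ with probability at least $1-e^{-L^2}$. Apply it to both sums of estimates. Azuma's inequality and a union bound over $n'$ then give
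$$\sum_{t\le n'}\Delta(\pi_t)\le n'\Delta(\pi)+\tilde O\Big(R+\frac nR\big(1+\log(1/p_0(\pi))\big)\Big).$$

For $\pi=\bar\pi$, use $n/R\le R$. For class $m$, take the representative of a policy with gap at most $\Delta_m+1/T$. Disagreement sets of policies in $\Pi_m$ have VC dimension $O(d_m)$, so by (F2) the representative has gap at most $\Delta_m+\tilde O(d_m/n)$. This suffices because $n\ge R$. For $d_m>T$ the claim is trivial. ∎

## B Proofs from Section 3

Sections B.1–B.6 assume (2), so $d\le T$ and $\varepsilon\ge T^{-1/2}$. Through Section B.5, fix $S$ and $h\in[\varepsilon,L]$, and put $p=\varepsilon/h$.

### B.1 Definition of a trial

A *batch* consists of $2n$ rounds. In round $t$, draw a uniform action $\tilde a_t$ and let $z_t=\phi(x_t,\tilde a_t)-\phi(x_t,\pi(x_t))$. Set
$$(\psi_t,q_t)=\begin{cases}\big(\phi(x_t,\tilde a_t),\ R/n\big)&t\le n,\\ \big(z_t,\ \frac R{nh}1\{z_t\in S\}\big)&t>n.\end{cases}$$
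By (2), $q_t\le1/2$. With probability $1-q_t$, follow $\pi$ and record $v_t=0$. Otherwise obtain a response $y_t$ with mean $\langle\beta^\star,\psi_t\rangle$:

- If $t\le n$, play $\tilde a_t$ and let $y_t$ be the loss.
- If $t>n$, play $\tilde a_t$ or $\pi(x_t)$ with equal probability, and let $y_t$ be the loss times $2$ or $-2$ respectively.

Clip $y_t$ to $[-L,L]$, and record $v_t=s\in\mathcal V$ with probability $(1+sy_t/L)/(2k)$.

Condition on all $(\psi_t,q_t)$, and write $\theta_t=\langle\beta,\psi_t\rangle/L$. Up to negligible error from clipping, the $v_t$ are independent and follow this model with $\beta=\beta^\star$:
$$\Pr(v_t=0)=1-q_t,\qquad\Pr(v_t=s)=q_t\,\frac{1+s\theta_t}{2k}\quad(s\in\mathcal V).\tag{5}$$

A *trial* first follows $\pi$ for $n$ rounds to form the empirical law $\hat P$ of $z$. It then collects $N=\lceil L^5\rceil$ batches. Define
$$\Theta=\{\beta:\|\beta\|_2\le1,\ |\theta_t|\le1\text{ in all batches}\},\qquad\Theta_0=\{\beta\in\Theta:\hat P(g_\beta<-h)\le2p\}.$$
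Except with negligible probability, $\beta^\star\in\Theta$. For $S'\subseteq S$, let
$$\mathrm{Err}_\beta(S')=\{z\in S':|g_\beta(z)|>L^2h\}\cup\{z\in S\setminus S':g_\beta(z)<0\}.$$

The trial outputs "reject" or a set $S'=\{z\in S:g_{\hat\beta}(z)\le Lh\}$. An output is *wrong for $\beta$* in two cases:

- it is "reject" and $\beta\in\Theta_0$;
- it is a set $S'$ with $\hat P(\mathrm{Err}_\beta(S'))>B^{2/3}p$.

The trial uses a randomized rule that minimizes the worst-case probability of a wrong output, over $\beta\in\Theta$, in model (5).

This game depends only on observed quantities. It has finitely many observations and finitely many inequivalent outputs. Its description is semialgebraic, so the rule can be chosen measurably. The unknown $P$ enters only the analysis.

### B.2 Properties of the design

For a batch, define
$$H=\sum_tq_t(1-q_t)\psi_t\psi_t^\top,\qquad b_t=b_t(z)=Lq_t\,z^\top H^{-1}\psi_t.$$
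These weights satisfy
$$\sum_t(1-q_t)b_t\theta_t=g_\beta(z).\tag{6}$$

**Lemma 2.** *Except with negligible probability over the contexts of a trial, the following hold. First, $|\hat P-P|\le p$ on all sets $\{g_\beta<-h\}$, and on all sets $\mathrm{Err}_\beta(S')$ with $S'$ a possible output. Second, there is $S^\circ\subseteq S$ with $P(S\setminus S^\circ)\le2p$ such that, in every batch, $H$ is invertible and:*

- **(a)** *For $z\in S^\circ$, we have $\|z\|_2\le L\sqrt d$, $\ \sum_tb_t^2\lesssim h^2/B$, and $|b_t|\lesssim q_th/B$.*
- **(b)** *For all $0\preceq\Gamma\preceq H^{-1}$ and $j\ge1$,*
$$\Big(\iint_{S^\circ\times S^\circ}|z^\top\Gamma z'|^j\,dP\,dP\Big)^{1/j}\lesssim\sqrt j\,h^2/B.$$

**Proof.** The sets in the first claim are Boolean combinations of the fixed set $S$ and at most four halfspaces. So (F2) applies, and $L\sqrt{d/n}\le L\varepsilon/\sqrt B=o(p)$.

Let $\mathcal Z$ be the ball of radius $L\sqrt d$. The vectors $z$ and $\psi_t$ leave it with negligible probability. Put
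$$\bar H=R\gamma^2I+(R/h)\,\mathbb E[zz^\top1_{S\cap\mathcal Z}].$$
Restrict the sum defining $H$ to $\psi_t\in\mathcal Z$. Its mean dominates $\bar H/4$. After whitening by this mean, each summand has norm $\lesssim\frac R{n\varepsilon}\cdot\frac dR\le1/B$. Hence (F1) gives $H\succeq\bar H/8$.

Let $\chi=dh^2/(R\varepsilon)$. Define $S^\circ$ as the set of $z\in S\cap\mathcal Z$ such that
$$z^\top\bar H^{-1}z\le\chi\quad\text{and}\quad|z^\top H^{-1}\psi_t|\le L\|H^{-1}\psi_t\|_2\ \text{ for all rounds of all batches}.$$
Since $\mathbb E[1_{S\cap\mathcal Z}\,z^\top\bar H^{-1}z]\le dh/R$, the first condition removes mass at most $p$. The second removes negligible mass, by subgaussianity.

For (a), use $q_t\le LR/(nh)$ and (2):
$$\sum_tb_t^2\le2L^2\max_tq_t\cdot z^\top H^{-1}z\lesssim\frac{dh}{n\varepsilon}\le\frac{h^2}B,\qquad|b_t|\lesssim q_t\frac{\sqrt d}R\le\frac{q_th}B.$$
For (b), every $z'\in S^\circ$ satisfies
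$$\|\Gamma z'\|_2^2\le\|\Gamma\|\,z'^\top\Gamma z'\lesssim\frac\chi R\le\frac{h^2\varepsilon^2}{B^2}\le\frac{h^4}{B^2}.$$
Now apply subgaussianity of $z$ in the direction $\Gamma z'$. ∎

In Sections B.3–B.5 we fix contexts for which Lemma 2 holds.

### B.3 The expected cumulant generating function is nearly polynomial

Let $\mu$ be a finitely supported prior on $\Theta$, and let $\mu^+$ be the posterior after one batch of model (5). For fixed $z$, write $g=g_\beta(z)$ and $\bar g=\mathbb E_\mu g$. Define
$$\Lambda(\lambda)=\log\mathbb E_\mu e^{\lambda(g-\bar g)},\qquad\Lambda^0(\lambda)=\log\mathbb E_\mu\big[e^{\lambda(g-\bar g)}\mid\Theta_0\big].$$
Let $\Lambda^+$ be the analogue of $\Lambda$ for $\mu^+$, centered at its own mean. Then $\Lambda,\Lambda^+\ge0$, and $\mathbb E\Lambda^+\le\Lambda$ by Jensen's inequality. Put $r=1-1/L$ and $\lambda_1=B^{1/4}/h$.

**Lemma 3.** *Suppose $\mu(\Theta_0)\ge1/100$. For all $z\in S^\circ$ outside a set of $P$-measure $T^{-10}$, there is a polynomial $Q$ of degree at most $J=\lceil70/\delta\rceil$ such that, for $|\lambda|\le\lambda_1/L$,*
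$$\mathbb E\Lambda^+(r\lambda)-1\le Q(\lambda)\le\Lambda(\lambda)+1,\tag{7}$$
$$-5\le\Lambda(\lambda)-\Lambda^0(\lambda)\le200\big(\Lambda(\lambda)-Q(\lambda)+3\big).\tag{8}$$

**Proof.** Throughout, $|\lambda|\le\lambda_1$, and all $o(1)$ terms are uniform. By Lemma 2(a),
$$\lambda^2\sum_tb_t^2\lesssim B^{-1/2},\qquad|\lambda b_t|\lesssim q_tB^{-3/4}.\tag{9}$$
For $v\in[-\frac12,\frac12]^{2n}$, set
$$Z(v)=\mathbb E_\mu\prod_t(1+v_t\theta_t),\qquad Z_0(v)=\mathbb E_\mu1_{\Theta_0}\prod_t(1+v_t\theta_t).$$
Obtain $v^\lambda$ from the observed $v$ by replacing each zero coordinate $v_t$ with $\lambda b_t$. Let $F$ be either $\log Z$ or $Z_0/Z$, so that $|F|\le2T$.

*Step 1: a change of measure.* As a function of one coordinate $s$, $F$ has the form
$$\text{const}+\log(1+s\bar\theta)\qquad\text{or}\qquad\frac{w_0+sw_1}{1+s\bar\theta},$$
where $|\bar\theta|,|w_0|,|w_1|\le1$. Such a function $f$ has nonconstant Taylor coefficients bounded by $2$. By (F5),
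$$\Big|f(\lambda b_t)-f(0)-\lambda b_t\sum_{s\in\mathcal V}\omega(s)f(s)\Big|\le4\lambda^2b_t^2+|\lambda b_t|/T.$$

Given $\beta$, replace the point mass at $\lambda b_t$ in the law of $v_t^\lambda$ by the point mass at $0$ plus the signed measure $\lambda b_t\omega$. The resulting law is still a probability measure, by (9) and $\sum_s\omega(s)=0$. Its density with respect to the law of $v_t$ is $1+\lambda\langle z,\zeta_t\rangle$, where
$$\zeta_t=2kL(1-q_t)\frac{\omega(v_t)}{1+v_t\theta_t}H^{-1}\psi_t.$$
Replace the coordinates one at a time and sum the errors using (9). This gives
$$\mathbb EF(v^\lambda)=\mathbb E\Big[F(v)\prod_t(1+\lambda\langle z,\zeta_t\rangle)\Big]+o(1)=\sum_jc_j(z)\lambda^j+o(1),$$
where
$$c_j(z)=\mathbb E[F(v)e_j(z)],\qquad e_j(z)=\sum_{|I|=j}\prod_{t\in I}\langle z,\zeta_t\rangle.$$

*Step 2: high coefficients are small.* Given $\beta$, the $\zeta_t$ are independent and centered. Their covariances $\Gamma_t$ satisfy $\Gamma:=\sum_t\Gamma_t\preceq(8k^2L)^2H^{-1}$.

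Let $\sigma(z)=1_{S^\circ}(z)\,\mathrm{sign}\,c_j(z)$, and consider the symmetric tensor $A=\int\sigma(z)z^{\otimes j}dP$. Distinct sets $I$ give orthogonal terms, so
$$\mathbb E\Big[\Big(\int\sigma e_j\,dP\Big)^2\Bigm|\beta\Big]=\sum_{|I|=j}\Big\langle A,\bigotimes_{t\in I}\Gamma_t\,A\Big\rangle\le\frac{\langle A,\Gamma^{\otimes j}A\rangle}{j!}\le\frac1{j!}\iint_{S^\circ\times S^\circ}|z^\top\Gamma z'|^j\,dP\,dP.$$
Now $\int_{S^\circ}|c_j|\,dP=\mathbb E[F\int\sigma e_j\,dP]$. Cauchy–Schwarz, Lemma 2(b) and $j!\ge j^{j/2}$ yield
$$\lambda_1^j\int_{S^\circ}|c_j|\,dP\le2T\big(L^{O(1)}B^{-1/4}\big)^j\le2TB^{-j/5}.$$
The sum over $j>J$ is at most $T^{-12}$. By Markov's inequality, outside a set of $z$ of measure $T^{-10}$, both choices of $F$ have $\sum_{j>J}|c_j(z)|\lambda_1^j\le1/T$.

Fix such a $z$. For both choices, $\mathbb EF(v^\lambda)$ is then within $o(1)$ of a polynomial of degree $J$ on $[-\lambda_1,\lambda_1]$.

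*Step 3: proof of (7).* Define
$$G=\prod_{t:v_t=0}(1+\lambda b_t\theta_t),\qquad W=\mathbb E_{\mu^+}G=\frac{Z(v^\lambda)}{Z(v)},\qquad U(\lambda)=\mathbb E\log W-\lambda\bar g.$$
Step 2 gives a polynomial $Q$ with $U=Q+o(1)$. By (6),
$$\mathbb E[G\mid\beta]=\prod_t\big(1+\lambda(1-q_t)b_t\theta_t\big)\le e^{\lambda g}.\tag{10}$$
Jensen's inequality therefore gives $U\le\Lambda$.

For the other direction, let $X=\sum_t(1\{v_t=0\}-1+q_t)b_t\theta_t$. By (6), (9) and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\lambda g\le\log G-\lambda X+o(1).$$
Hölder's inequality gives
$$\mathbb E_{\mu^+}e^{r\lambda g}\le e^{o(1)}\,W^r\big(\mathbb E_{\mu^+}e^{-rL\lambda X}\big)^{1/L}.$$
Given $\beta$, Hoeffding's lemma and (9) show that $\mathbb Ee^{-rL\lambda X}\le e^{o(1)}$. Taking logarithms and expectations, we get
$$0\le\mathbb E\Lambda^+(r\lambda)\le rU(\lambda)+o(1).$$
In particular $U\ge-o(1)$, so $rU\le U+o(1)$. This proves (7).

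*Step 4: proof of (8).* The left inequality follows from $\mu(\Theta_0)\ge1/100$.

Let $w=Z_0(v^\lambda)/Z(v^\lambda)\in[0,1]$. At $\lambda=0$ we have $\mathbb Ew=\mu(\Theta_0)$. By Step 2 and (F4), $\mathbb Ew$ varies by $o(1)$ on $|\lambda|\le\lambda_1/L$. So $\mathbb Ew\ge1/200$ there.

Put $V=W/\mathbb E_\mu e^{\lambda g}$. Then $\mathbb EV\le1$ and $\mathbb E\log V=U-\Lambda$, which imply $\mathbb E(\log V)_-\le\Lambda-U+1$. Also $\mathbb E[wW]=\mathbb E[1_{\Theta_0}G]$. By (10), and Jensen's inequality under the weights $w$,
$$e^{\Lambda^0-\Lambda}\ge\mathbb E[wV]\ge\mathbb Ew\cdot\exp\Big(\frac{\mathbb E[w\log V]}{\mathbb Ew}\Big)\ge\frac1{200}e^{-200(\Lambda-U+1)}.$$
This gives (8). ∎

### B.4 Stable posteriors have no sharp edge

Let $\mathcal G$ consist of the numbers $\pm r^i\lambda_1/L$, $i\ge0$, of magnitude at least $T^{-2}$. Then $|\mathcal G|\le8L^2$. Call $z$ *stable* for $\mu$ and the next batch if
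$$1+\mathbb E\Lambda^+(\lambda)\ge r\,(1+\Lambda(\lambda))\quad\text{for all }\lambda\in\mathcal G.$$

**Lemma 4.** *For large $T$, if $z\in S^\circ$ is stable and satisfies the conclusion of Lemma 3, then for every $u\ge h$ at least one of the following holds:*
$$\mu\big(|g-\bar g|>Lu/4\big)\le T^{-2},\tag{11}$$
$$\mu(g\le u)\le T^{-2}+\sqrt B\ \mu(g<-u\mid\Theta_0).\tag{12}$$

**Proof.** Suppose both fail along a sequence of instances with $T\to\infty$.

Failure of (11) gives $\max_\pm\Lambda(\pm16/u)\ge4L-2L-\log2\ge L$. Choose $\lambda_0\in(0,16/u]$ with $\max_\pm\Lambda(\pm\lambda_0)=L$. Since $|g-\bar g|\le2L\sqrt d$, we have $\lambda_0\ge1/(2\sqrt T)$. Define
$$\varphi_T(s)=\Lambda(s\lambda_0)/L,\qquad Q_T(s)=Q(s\lambda_0)/L.$$
The rescaled grids $\mathcal G/\lambda_0$ become dense in $\mathbb R$. If $s$ and $rs$ are grid points, stability and (7) give
$$r\varphi_T(rs)-2/L\le Q_T(s)\le\varphi_T(s)+1/L.\tag{13}$$

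We have $0\le\varphi_T\le1$ on $[-1,1]$, and the degrees of the $Q_T$ are bounded. So along a subsequence, $Q_T$ converges locally uniformly to a polynomial $\varphi$. Each $\varphi_T$ is monotone on each half-line, so (13) implies $\varphi_T\to\varphi$ pointwise. By (8), $\Lambda^0(s\lambda_0)/L\to\varphi(s)$ as well.

The polynomial $\varphi$ is nonnegative, with $\varphi(0)=0$ and $\max_\pm\varphi(\pm1)=1$. It therefore grows at least quadratically in both directions. Hence $\varphi^*$ is finite and continuous, with minimum $0$ at $0$.

By (F3), $Y=\lambda_0(g-\bar g)/L$ satisfies the large deviation principle with rate $\varphi^*$ under both $\mu$ and $\mu(\cdot\mid\Theta_0)$. With $y=\lambda_0(u-\bar g)/L$,
$$\{g\le u\}=\{Y\le y\},\qquad\{g<-u\}\supseteq\{Y<y-32/L\}.$$
Pass to a subsequence along which $y\to y_\infty\in[-\infty,\infty]$.

If $y_\infty=-\infty$, then eventually $\mu(Y\le y)\le e^{L(1+y)}\le T^{-2}$. Otherwise, continuity of $\varphi^*$ shows that both $\mu(Y\le y)$ and $\mu(Y<y-32/L\mid\Theta_0)$ equal
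$$T^{-\varphi^*(\min\{y_\infty,0\})+o(1)}.$$
Their ratio is then eventually below $\sqrt B$. In both cases (12) holds, a contradiction. ∎

### B.5 Correctness of a trial

**Lemma 5.** *For every $\beta\in\Theta$, the output of a trial is wrong with probability at most $1/50$ in model (5).*

**Proof.** The rules form a polytope, and the error probability is linear in the rule. By the minimax theorem, it suffices to give a rule with Bayes risk at most $1/50$ for each finitely supported prior $\mu_0$.

Let $\mu_i$ be the posterior after $i$ batches. Reject if $\mu_i(\Theta_0)<1/100$ for some $i\le N$. Otherwise, an event we call $\mathcal A$, draw $\hat\beta\sim\mu_N(\cdot\mid\Theta_0)$ and output the corresponding $S'$. By optional stopping,
$$\Pr(\text{reject},\ \beta\in\Theta_0)\le1/100.$$

For $u\in\{h,Lh\}$, define
$$D_u(\beta,\hat\beta)=\big\{z\in S^\circ:\min(g_\beta,g_{\hat\beta})\le u,\ |g_\beta-g_{\hat\beta}|>Lu/2\big\}.$$
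Consider a point of $\mathrm{Err}_\beta(S')\cap S^\circ$ with $g_{\hat\beta}\ge-h$. It lies in $D_h$ if $g_\beta<0$, and in $D_{Lh}$ otherwise. Since $\hat\beta\in\Theta_0$ implies $P(g_{\hat\beta}<-h)\le3p$,
$$P(\mathrm{Err}_\beta(S'))\le5p+P(D_h)+P(D_{Lh}).\tag{14}$$
On $\mathcal A$, the law of $\hat\beta$ is at most $100\mu_N$. At the price of a factor $100$, we may therefore bound the last two terms using an unconditioned sample $\beta'\sim\mu_N$.

Fix $z\in S^\circ$, and let $i^\star$ be the first $i<N$ at which $z$ is stable for $\mu_i$. Let $\Lambda_i$ be the function $\Lambda$ for $\mu_i$, and put
$$\Phi_i=\prod_{\lambda\in\mathcal G}(1+\Lambda_i(\lambda))^{1/|\mathcal G|}\in[1,T^2].$$
At an unstable step, Hölder's inequality and $\mathbb E\Lambda^+\le\Lambda$ bound the conditional mean of $\Phi_{i+1}$ by $r^{1/|\mathcal G|}\Phi_i$. So $i^\star$ fails to exist with probability at most $T^2r^{N/|\mathcal G|}$, which is negligible. After integration over $z$, the exceptional sets of Lemma 3 contribute at most $NT^{-10}$.

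Otherwise, $\mathcal A$ implies that Lemma 4 applies to $\mu_{i^\star}$ and that $\mu_{i^\star}(\Theta_0)\ge1/100$. Both conditions are determined at time $i^\star$. Given the history at that time, $\beta$ and $\beta'$ each have law $\mu_{i^\star}$. Under either (11) or (12), the conditional probability that $z\in D_u(\beta,\beta')$ is at most
$$2T^{-2}+200\sqrt B\,\mu_{i^\star}\big(\Theta_0\cap\{g<-h\}\big).$$
By optional stopping, the last posterior probability has expectation at most $\mu_0(\Theta_0\cap\{g<-h\})$. By the definition of $\Theta_0$, its integral over $z\sim P$ is at most $3p$.

Together with (14), this gives $\mathbb E[1_{\mathcal A}\hat P(\mathrm{Err}_\beta(S'))]=O(\sqrt B\,p)$. By Markov's inequality, a wrong set is output with probability $O(B^{-1/6})$. ∎

### B.6 Proof of Theorem 1

Call a trial *good* if Lemma 2 holds, $\beta^\star\in\Theta$, and the output is not wrong for $\beta^\star$. Given $S$, the trials of a stage are independent, and each is good with probability at least $0.97$. Except with negligible probability, at least 90% of the trials are good in every stage. Assume this.

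*Acceptance.* If $\Delta(\pi)\le\varepsilon$, then (1) gives $P(g^\star<-h)\le p$. So $\beta^\star\in\Theta_0$ in every good trial, no good trial rejects, and Audit accepts.

*Error sets.* Suppose stage $j$, at scale $h_j=2^{-j}L$, replaces $S_j$ by $S_{j+1}$. Let $E_j=\mathrm{Err}_{\beta^\star}(S_{j+1})$. A point of $E_j$ is an error for at least half of the returned sets. So the good trials for which it is an error make up at least 15% of all trials. Therefore
$$P(E_j)\le14B^{2/3}\varepsilon/h_j.$$
If $j\ge1$ is the first index with $z\in E_j$, then $z\in S_j\setminus E_{j-1}$, so $|g^\star(z)|\le2L^2h_j$. For $j=0$, the contribution of $\{|g^\star|>L\}$ is negligible. Summing over stages,
$$\mathbb E_P\big[|g^\star|\,1_{\bigcup_jE_j}\big]\lesssim B^{2/3}\varepsilon.\tag{15}$$

*Rejection.* Suppose Audit accepts. A point outside $\bigcup_jE_j$ with $g^\star<0$ survives every stage, so $|g^\star|\le2L^2\varepsilon$ there. By (1) and (15), $\Delta(\pi)\lesssim B^{2/3}\varepsilon$. For large $T$ this gives $\Delta(\pi)<B\varepsilon$.

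*Cost and length.* By (15), $\mathbb E_P[|g^\star|1_{S_j}]\lesssim B^{2/3}h_j$. A batch in stage $j$ thus costs at most
$$R\,\mathbb E_P|g^\star|+(R/h_j)\,\mathbb E_P[|g^\star|1_{S_j}]\lesssim B^{2/3}R.$$
There are $O(L^8)$ batches, and failure events contribute negligibly. The cost is at most $BR$ and the length is $\tilde O(n)$. ∎

### B.7 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Every call to Audit satisfies (2). Failures of Lemma 1 or Theorem 1 contribute $o(1)$ regret. An audit cut short by the horizon costs no more than a complete one.

Let $\bar\pi_n$ be the policy produced in epoch $n$. By Lemma 1,
$$\Delta(\bar\pi_n)\le\Delta_m+\tilde O(R/n+d_m/R).\tag{16}$$
Epoch $n$ lasts $\tilde O(n)$ rounds, including any final rounds spent following $\bar\pi_n$. By Lemma 1, (16) and Theorem 1, it contributes $\tilde O(BR+nd_m/R)$ to $\mathrm{Reg}(\Pi_m)$.

Suppose the algorithm switches to $\Pi_M$ in epoch $n$, with $T'\ge n$ rounds left. The Exp4-IX variant of FKL (Appendices B.3–B.4) has regret $\tilde O(\sqrt{T'd})$ on a $d$-dimensional linear policy class. This is at most $T'\varepsilon_n/2$, because $\varepsilon_n\ge B\sqrt{d/n}$.

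Rejection implies $\Delta(\bar\pi_n)>\varepsilon_n$. Since $\varepsilon_n\ge BR/n$, (16) gives $\varepsilon_n/2\le\Delta_m+\tilde O(d_m/R)$. So the last $T'$ rounds contribute at most $\tilde O(Td_m/R)$ to $\mathrm{Reg}(\Pi_m)$. Summing over epochs proves (3).

For (4), the policy entering epoch $n$ has gap at most $B\varepsilon_{n/2}\le2B\varepsilon_n$. This follows from Theorem 1 if that policy was audited. Otherwise $\varepsilon_{n/2}>1$, and all gaps are $O(1)$.

By the first bound of Lemma 1 and the cost of the audit, the epoch contributes
$$\tilde O(nB\varepsilon_n+BR)=\tilde O\Big(B^2\big(\sqrt{nd}+R+n(d/R^2)^{1/3}\big)\Big)$$
to $\mathrm{Reg}$. Sum over epochs, and add $\tilde O(\sqrt{Td})$ for the rounds after a switch. ∎

**Proof of Corollary 1.** By (3), $\mathrm{Reg}\lesssim BR+Td_\pi/R$. Bounds exceeding $T$ are trivial, so we may assume that the dimensions in each claimed bound are at most $T$.

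(a) Take $R=\sqrt T$.

(b) Take $R=\sqrt{Td_1}$. The last term of (4) is $T^{2/3}(d_2/d_1)^{1/3}$. It is at most $\sqrt{Td_2}$ when $d_1^2d_2\ge T$.

(c) Take $R=T^\alpha d_1^{1-\alpha}$. Then $Td_1/R\le R$, which handles $d_\pi=d_1$. For $d_\pi=d$, put $x=d/\sqrt R$. Then
$$\min\{d/R,\ (d/R^2)^{1/3}\}=R^{-1/2}\min\{x,x^{1/3}\}\le R^{-1/2}x^{1-\alpha}\le(d/T)^{1-\alpha}.$$
The last step uses $R\ge T^\alpha$ and $\alpha(2-\alpha)/2=1-\alpha$.

(d) Take $R=T^\alpha$ and put $e=(1-\alpha)^2/\alpha$. If $d_\pi\le T^{2-1/\alpha}$, then (3) suffices. Otherwise $T^\alpha d_\pi^{1-\alpha}\ge T^{1-e}$. The last two terms of (4) are at most $T^{1-e}$, because $d\le T^{1-2e}$ and $e\le2\alpha-1$. ∎

### B.8 Proof of Theorem 3

Notation in this section is local. Put $\rho=\min\{(\kappa-1)/5,\ (1-\alpha)/3\}$ and
$$d'=\lceil T^{1-\rho}\rceil,\qquad D=\lceil T^{1+4\rho}\rceil,\qquad n=\lceil T^{1-2\rho}\rceil,\qquad k=\lceil8/\rho\rceil.$$

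**Two laws with matching moments.** Let $A_0=N(0,1)\otimes\mathrm{Unif}[\frac12,1]$ be a law for $(\xi,\zeta)$. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[\frac12,1]$.

To construct $A_1$, flip the sign of $\zeta$ on $\{\xi>\theta\}$. Let $c_{ij}$ be the resulting change in $\mathbb E[p_i(\xi)p_j(\zeta)]$, and note that $c_{i0}=0$. Then subtract $\sum_{i,j\le k}c_{ij}p_i(\xi)p_j(\zeta)$ from the density on $[\frac12,1]^2$.

As $\theta\to\infty$, every $c_{ij}\to0$. So for a large constant $\theta=\theta(k)$ we obtain a probability law $A_1$ with these properties:

- It agrees with $A_0$ on all polynomials of degree at most $k$.
- $\xi\sim N(0,1)$ and $|\zeta|\in[\frac12,1]$, and $\zeta<0$ exactly when $\xi>\theta$.
- The densities $a_0,a_1$ of $A_0,A_1$ relative to $N(0,I_2)$ are at most $17$.

**Instances.** Contexts are pairs $(x,w)\in\mathbb R^{d'}\times\mathbb R^D$. Action 1 has zero features and zero loss. Action 2 has the nested features $1$, $(1,x)$ and $(1,x,w)$. The total dimension is at most $T^\kappa$.

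Given unit vectors $u,v$, let $(\langle u,x\rangle,\langle v,w\rangle)=(\xi,\zeta)$ have law $A_0$ or $A_1$. All orthogonal components are independent standard Gaussians. The loss of action 2 is a random sign $y$ with mean $\zeta$, so $\beta^\star=(0,0,v)$. Both laws have the same second moments, and Assumptions 1–3 hold with absolute constants.

Under $A_0$, action 1 is always optimal, so $d_\pi=1$. Under $A_1$, action 2 is optimal exactly when $\langle u,x\rangle>\theta$, so $d_\pi\le d'+1$.

Draw $u,v$ independently and uniformly. Stop the learner when it asks for its $(n+1)$-st play of action 2. We claim that its transcripts under $A_0$ and $A_1$ are $o(1)$ apart in total variation.

The claim implies the theorem. If the learner is stopped with probability at least $1/2$ under $A_0$, its regret there is at least $n/4$. Otherwise, under $A_1$, it plays action 2 at most $n$ times with probability at least $1/3$, and its regret is $\Omega(T)$. These exceed $T^\alpha d_\pi^{1-\alpha}$ by factors $\Omega(T^\rho)$ and $\Omega(T^{\rho(1-\alpha)})$ respectively.

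**Hybrids.** Let $\mathbb P_t$ be the law of the transcript when rounds $1,\dots,t$ use $A_1$ and later rounds use $A_0$. To compare $\mathbb P_{t-1}$ with $\mathbb P_t$, let $\mathcal O$ consist of the learner's random seed, its transcript before round $t$, and all contexts and losses after round $t$.

The law of $(u,v,\mathcal O)$ is the same in both hybrids. The transcript is a function of $\mathcal O$ and $(x_t,w_t,y_t)$.

For $y=\pm1$, let $f_y=(a_1-a_0)(1+y\zeta)/2$. This function is bounded, and its Hermite coefficients $\hat f_y(i,j)$ vanish for $i+j<k$. Given $\mathcal O$, the two densities of $(x_t,w_t,y_t)$ differ by $\mathbb E[f_y(\langle u,x\rangle,\langle v,w\rangle)\mid\mathcal O]$. The squared Gaussian $L^2$ norm of this difference is
$$\sum_{i+j\ge k}\hat f_y(i,j)^2\ \mathbb E\big[\langle u,u'\rangle^i\langle v,v'\rangle^j\mid\mathcal O\big],$$
where $(u',v')$ is an independent posterior sample. Hence
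$$\mathrm{TV}(\mathbb P_{t-1},\mathbb P_t)^2\le O(1)\cdot\mathbb E\big[|\langle u,u'\rangle|^k+|\langle v,v'\rangle|^k\big].\tag{17}$$

**Overlaps.** Suppose that, off a negligible event, the law of $(u,\mathcal O)$ is at most $e^m$ times a product law with $u$ uniform. Concentration on the sphere then gives
$$\Pr(|\langle u,u'\rangle|\ge s)\le2e^{m-d's^2/2}+T^{-\omega(1)}.$$
The same holds for $v$, with $D$ in place of $d'$.

For $v$, the full data have density at most $34^T$ relative to Gaussian contexts and fair signs. Thus $|\langle v,v'\rangle|=O(\sqrt{T/D})=O(T^{-2\rho})$, except with negligible probability.

For $u$, let $W\in\mathbb R^{T\times D}$ have rows $w_s$, and let $\boldsymbol\zeta=(\zeta_s)_{s\le T}$. Condition on $u$ and all $(x_s,\zeta_s,y_s)$. Then $W$ is a standard Gaussian matrix conditioned on $Wv=\boldsymbol\zeta$, with $v$ uniform.

By Bayes' rule and the density of a projection of the uniform law on the sphere, the density of $W$ relative to its law at $\boldsymbol\zeta=0$ is
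$$e^{\|\boldsymbol\zeta\|^2/2}\big(1-\boldsymbol\zeta^\top(WW^\top)^{-1}\boldsymbol\zeta\big)_+^{(D-T-2)/2}\le\exp\Big(\frac{\|\boldsymbol\zeta\|^2}2\Big(1-\frac{D-T-2}{\|W\|^2}\Big)\Big).$$
Except with negligible probability, $\|W\|\le\sqrt D+3\sqrt T$. The right side is then at most $\exp(O(T\sqrt{T/D}))=e^{O(n)}$. At this price we may treat $W$ as independent of $u$ and all $(x_s,y_s)$.

The $x_s$ and the losses after round $t$ are jointly independent of $u$. Replacing the at most $n$ earlier observed losses by fair signs costs a further factor $2^n$. So we may take $m=O(n)$, and $|\langle u,u'\rangle|=O(\sqrt{n/d'})=O(T^{-\rho/2})$, except with negligible probability.

By (17), consecutive hybrids are $O(T^{-\rho k/4})=O(T^{-2})$ apart. Summing over $t$ proves the claim. ∎
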